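# A Cauchy–Schwarz Proof of Expected String Stability for a Hybrid Platoon Model with Stochastic Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera, Jaque, Peters and Maass (2026) showed that a linear matrix inequality (LMI) and an integral condition on the delay law imply expected $\mathcal L_2$ string stability of an event-triggered platoon. In their model the delays are bounded and i.i.d., and each reception resets the network-induced error to zero. We give a shorter proof for the same model. One weighted Cauchy–Schwarz inequality replaces the composite Lyapunov function, its flow and jump analysis, and the dissipation lemma for stochastic hybrid systems. The proof covers every gain $\sqrt{1+\epsilon}$, $\epsilon\ge0$, and every nonnegative value of one weight in the LMI. Separately, we show that the LMI is feasible at unit gain exactly when that weight is zero. The original hypotheses, which take it positive, therefore cannot be met, whereas our theorem includes a unit-gain certificate that can.

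*Keywords:* vehicle platoons, string stability, stochastic delays, Schur test.

## 1. Introduction

In a vehicle platoon, cooperative adaptive cruise control (CACC) uses the acceleration command of each vehicle as a feedforward signal for the next. The goal is string stability: a maneuver of the leader should not gain energy as it travels backwards. The command is sent over a wireless link, so a guarantee has to account for sampling and delay.

Dolk et al. (2017) obtained such a guarantee under a worst-case delay bound, with hybrid Lyapunov functions of the kind used by Heemels et al. (2010). Aguilera et al. (2026), hereafter AJPM, replaced that bound by a condition on the delay distribution. Their proof, the only one we know of, has three parts. It builds a Lyapunov function that depends on the mode, the timer and the current delay, using weights that they credit to Schlotterbeck et al. (2024). It checks this function along flows and across two kinds of jumps. It then applies a dissipation lemma, proved by conditioning at stopping times and telescoping over a random number of jumps.

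An alternative is to estimate the plant and the network separately. This is the input–output approach of Nešić and Teel (2004), extended to gains in expectation by Tabbara and Nešić (2008). For deterministic sampling, the gain of the sample-and-hold error was found by Mirkin (2007), and it follows from Wirtinger's inequality (Liu et al., 2010). The argument closest to ours is that of Cantoni et al. (2019, Lemma 3), who cut time at the update instants and apply Wirtinger's inequality on each piece. Their bound uses worst-case interval lengths and does not involve a delay law.

In this paper, we prove the AJPM theorem by the input–output route. Between receptions, the network-induced error is the integral of a function that does not depend on the delays. We bound its energy by Cauchy–Schwarz with a sinusoidal weight. This device is the classical Schur test (see Sinnamon, 2002). What we add is a weight with a corner at the transmission instant, which isolates the effect of a delay $d$ in a single factor $\tan\gamma d$. Averaging that factor gives the theorem. The complete proof is Appendix A. Appendix B, which the proof does not use, determines when the LMI is feasible.

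*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|f\|_T^2:=\int_0^Tf(t)^2\,dt$, and $\mathbb E$ for expectation. The symbols $\succeq$ and $\preceq$ refer to the semidefinite order.

## 2. Problem setting

The model is that of AJPM, with shorter symbols.

### 2.1 CACC closed-loop platoon model

Vehicle $0$ leads vehicles $1,\dots,N$. Fix a pair $(i-1,i)$. For $j\in\{i-1,i\}$, the velocity $v_j$, acceleration $a_j$ and command $u_j$ obey

$$
\dot v_j=-\alpha v_j+a_j,\qquad \tau_d\dot a_j=u_j-a_j,\qquad h\dot u_j=\chi_j-u_j. \tag{1}
$$

The input of the pair is $w:=\chi_{i-1}$ and its output is $z:=\chi_i$. The transmitted signal is $u:=u_{i-1}$. The follower holds a copy $\hat u$ of it, and $e:=\hat u-u$ is the network-induced error. With $\delta$ the spacing error,

$$
\dot\delta=v_{i-1}-v_i-h\dot v_i,\qquad z=k_p\delta+k_d\dot\delta+u+e. \tag{2}
$$

The constants satisfy $\alpha\ge0$, $h,\tau_d,k_p>0$ and $k_d>k_p\tau_d$. For $x:=(v_{i-1},a_{i-1},u,\delta,v_i,a_i,u_i)^\top$, equations (1)–(2) define the matrices in

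$$
\dot x=A_{11}x+A_{12}e+A_{13}w,\qquad u=Cx,\qquad z=C_zx+e. \tag{3}
$$

The leader's link is ideal, so $e\equiv0$ when $i=1$.

### 2.2 Network layer

Transmissions are governed by the triggering function

$$
\Gamma:=\sigma\bigl[\rho u^2+h^{-2}(w-u)^2\bigr]-e^2,\qquad \sigma,\rho>0,
$$

and by lower and upper timer bounds $0<\bar\tau_m<\bar\tau_s$. Packet $k$ leaves at time $t_k$ and arrives at $r_k:=t_k+d_k$. The delays $d_k$ are i.i.d. with law $\mu$.

**Assumption 1.** There is $\bar v<\bar\tau_s$ with $\mu([0,\bar v])=1$.

**Assumption 2.** Different links have independent delay sequences, and the delay sequence of each link is independent of its input $w$.

## 3. Hybrid systems modelling

The hybrid system $\mathcal H_i$ has state $(x,e,\tau,l,\bar d)$, where $\tau$ is a timer, $l\in\{0,1\}$ is the mode and $\bar d$ is the stored delay. During flows, (3) holds, $\dot e=-\dot u$, $\dot\tau=1$, and $l,\bar d$ are constant.

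- **Mode $l=0$.** Flow is allowed while $\tau\le\bar\tau_s$ and either $\tau<\bar\tau_m$ or $\Gamma\ge0$. A transmission is allowed when $\tau\ge\bar\tau_m$ and either $\tau=\bar\tau_s$ or $\Gamma\le0$. The $k$th transmission sets $(\tau,l,\bar d)$ to $(0,1,d_k)$.
- **Mode $l=1$.** The system flows until $\tau=\bar d$. A reception then sets $(e,l,\bar d)$ to $(0,0,0)$.

All other components, including $x$, are unchanged at jumps. As in AJPM, solutions are understood to exist for all $t\ge0$ and not to anticipate future draws.

Start from the zero state, put $r_0:=0$, and fix a realization of $w$. The timer rules give

$$
s_k:=t_k-r_{k-1}\in[0,\bar\tau_s],\qquad r_k\ge t_k\ge k\bar\tau_m, \tag{4}
$$

and the reset of $e$ gives

$$
e(t)=-\int_{r_{k-1}}^t\dot u\qquad\text{for } r_{k-1}\le t<r_k. \tag{5}
$$

By Assumption 2 and non-anticipation, $d_k$ has law $\mu$ and is independent of $(r_{k-1},t_k)$. The proof uses nothing else about the hybrid dynamics.

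**Remark 1.** The reset $e^+=0$ is part of AJPM's definition of $\mathcal H_i$. Delivering the old sample $u(t_k)$, as in their equation (7), would instead give $e^+=u(t_k)-u(r_k)$. Their theorem and ours both concern $\mathcal H_i$, and we make no claim for that other reset.

## 4. Main results

### 4.1 String stability notion

**Definition 1** (AJPM). The system $\mathcal H_i$ is *expected $\mathcal L_2$-stable with gain $\theta$* if its solutions from the zero state satisfy

$$
\mathbb E\bigl[\|z\|_T^2\mid w\bigr]\le\theta^2\|w\|_T^2 \tag{6}
$$

for each $T>0$ and each finite-energy realization of $w$. The platoon is *expected $\mathcal L_2$ string stable* if all pairs have this property with $\theta\le1$.

### 4.2 Sufficient conditions and main theorem

The first condition concerns the vehicles. It has two parameters, $\kappa\ge0$ and $\epsilon\ge0$.

**Condition 1** (LMI). There are $P=P^\top\succeq0$ and $\nu,\gamma>0$ such that, for all $\zeta=(x,e,w)\in\mathbb R^9$,

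$$
2x^\top P\dot x+\kappa u^2+\dot u^2-\gamma^2e^2+\nu\bigl[z^2-(1+\epsilon)w^2\bigr]\le0. \tag{7}
$$

Here $\dot x,u,z$ are given by (3), and $\dot u=(w-u)/h$.

The left side of (7) is $\zeta^\top M\zeta$, where $M$ is the symmetric matrix

$$
M=\begin{bmatrix}
PA_{11}+A_{11}^\top P+\nu C_z^\top C_z+(\kappa+h^{-2})C^\top C & PA_{12}+\nu C_z^\top & PA_{13}-h^{-2}C^\top\\
\star&\nu-\gamma^2&0\\
\star&\star&h^{-2}-(1+\epsilon)\nu
\end{bmatrix}.
$$

AJPM's Condition 1 is $M\preceq0$ with $\kappa=\rho$, and their $\gamma_l$ is our $\gamma$. Their remaining hypotheses concern the delays.

**Assumption 3.** There are constants $\gamma_0,\gamma_1>0$ and positive functions $\phi_0$ on $[0,\bar\tau_s]$ and $\psi_1(\cdot,d)$ on $[0,d]$, for each $d\in[0,\bar v]$, with

$$
\dot\phi_0=-\gamma_0\phi_0^2-\gamma^2/\gamma_0,\qquad \partial_\tau\psi_1=-\gamma_1\psi_1^2-\gamma^2/\gamma_1. \tag{8}
$$

**Condition 2** (Delay law). We have $\bar\tau_s,\bar v<\pi/(2\gamma)$ and, for $d\sim\mu$,

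$$
\gamma_1\,\mathbb E[\psi_1(0,d)]\le\gamma_0\phi_0(\bar\tau_s). \tag{9}
$$

As a limiting form of (9), AJPM also give the explicit test

$$
\bar\tau_s,\bar v<\frac{\pi}{2\gamma},\qquad m:=\mathbb E[\tan\gamma d]\le\cot\gamma\bar\tau_s. \tag{10}
$$

**Theorem 1** (Expected $\mathcal L_2$ string stability). *Let Assumptions 1 and 2 hold, and let Condition 1 hold for some $\kappa,\epsilon\ge0$. Suppose that either*

*(a) Assumption 3 and Condition 2 hold, or*

*(b) the test (10) holds.*

*Then each $\mathcal H_i$ is expected $\mathcal L_2$-stable with gain $\sqrt{1+\epsilon}$. If $\epsilon=0$, the platoon is expected $\mathcal L_2$ string stable.*

The proof is in Appendix A. Theorem 1 of AJPM is case (a) with $\kappa=\rho$ and $\epsilon=0$. The next result explains why we leave these two parameters free.

**Proposition 2** (Feasibility). *For the model of Section 2.1 and given $\kappa,\epsilon\ge0$, Condition 1 holds if and only if $\kappa=0$ or $\epsilon>0$. Every solution $(P,\nu,\gamma)$ satisfies $\epsilon\nu\ge\kappa$.*

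The proof is in Appendix B.

**Remark 2.** Since $\rho>0$, the choice $\kappa=\rho$, $\epsilon=0$ is infeasible, and the AJPM theorem as printed holds vacuously. Our proof of Theorem 1 makes no use of this fact and applies equally to all feasible cases. For a usable unit-gain certificate, take $\kappa=\epsilon=0$ in the LMI and keep any $\rho>0$ in the trigger. Proposition 2 then supplies a $\gamma$. Under Assumption 1, the test (10) holds, for example, whenever $\bar\tau_s\le\pi/(4\gamma)$.

## 5. Numerical examples

### 5.1 Constant and uniform delays

For a constant delay $d=\bar v<\bar\tau_s<\pi/(2\gamma)$, the test (10) reads $\gamma(\bar\tau_s+d)\le\pi/2$. This is the range given by Wirtinger's inequality (Hardy et al., 1952, Theorem 256). If $\gamma\bar\tau_s=\pi/3$, it allows $\gamma d\le\pi/6\approx0.524$.

For the uniform law on $[0,\bar v]$, we have $m=-\ln(\cos\gamma\bar v)/(\gamma\bar v)$. With the same $\bar\tau_s$ and $\gamma\bar v=0.9$, this gives $m\approx0.528<\cot(\pi/3)\approx0.577$. The test thus admits delays beyond the worst-case range, so Wirtinger's inequality with the longest interval would not suffice for the proof.

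### 5.2 The LMI at unit gain

AJPM's examples use $\alpha=0.1$, $\kappa=\rho=0.04$ and $\epsilon=0$. The vector $\zeta=(10,1,1,0,10,1,1,0,1)^\top$ gives $\dot x=0$ and $u=z=w=1$. Hence $\zeta^\top M\zeta=0.04$ for all $P,\nu,\gamma$, and the largest eigenvalue of $M$ is at least $0.04/205\approx1.95\times10^{-4}$. This lower bound is comparable to their solver tolerance of $10^{-4}$, which may explain why a solution was reported. We have not rerun their computation.

## 6. Conclusion

For the hybrid model $\mathcal H_i$, the LMI and the delay condition of AJPM yield the expected gain bound through one weighted Cauchy–Schwarz inequality and one use of independence. The triggering rule enters only through its timer bounds and non-anticipation. The weight $\rho$ can therefore be dropped from the LMI, and doing so makes the unit-gain certificate feasible.

## Appendix A. Proof of Theorem 1

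We begin with a deterministic inequality for a wait of length $s$ followed by a delay of length $d$.

**Lemma 3.** *Let $\gamma>0$, $s,d\in[0,\pi/(2\gamma))$ and $L:=s+d$. If $g\in\mathcal L_2[0,L]$ and $f(t):=\int_0^tg$, then*

$$
\gamma^2\int_0^Lf^2\le\int_0^Lg^2+(\sin\gamma s\,\tan\gamma d-\cos\gamma s)\int_0^s\frac{g(t)^2}{\cos\gamma t}\,dt.
$$

*Proof.* Rescale time so that $\gamma=1$, and define

$$
y(t):=\begin{cases}\sin t/\sin s,&0<t<s,\\ \cos(L-t)/\cos d,&s\le t<L.\end{cases}
$$

Then $\dot y>0$ almost everywhere, and $\int_0^t\dot y\le y(t)$, with equality if $s>0$. Cauchy–Schwarz gives $f(t)^2\le y(t)\int_0^tg^2/\dot y$. Integrating and exchanging the order of the nonnegative integrals,

$$
\int_0^Lf^2\le\int_0^Lg(t)^2\,\frac{\int_t^Ly}{\dot y(t)}\,dt.
$$

For $t>s$, we have $\int_t^Ly=\sin(L-t)/\cos d=\dot y(t)$, so the fraction equals $1$. For $t<s$, we have $\int_t^Ly=(\cos t-\cos s)/\sin s+\tan d$, so it equals $1+(\sin s\tan d-\cos s)/\cos t$. $\square$

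*Step 1 (Case (a) implies case (b)).* By (8), each of $\varphi=\gamma_0\phi_0$ and $\varphi=\gamma_1\psi_1(\cdot,d)$ solves $\dot\varphi=-\varphi^2-\gamma^2$. So $\arctan(\varphi/\gamma)$ decreases at rate $\gamma$ while staying in $(0,\pi/2)$. Hence $\gamma_1\psi_1(0,d)>\gamma\tan\gamma d$ and $\gamma_0\phi_0(\bar\tau_s)<\gamma\cot\gamma\bar\tau_s$, and (9) gives (10).

*Step 2 (Channel bound).* Fix $w$ and $T$, and take all expectations conditionally on $w$. Since $h\dot u=w-u$ and $u(0)=0$, the function $g:=\dot u\,\mathbf 1_{[0,T]}$ is square integrable and not random.

Fix an integer $n\ge T/\bar\tau_m$. By (4), the intervals $[r_{k-1},r_k]$, $1\le k\le n$, cover $[0,T]$. Apply Lemma 3 to $g$ on each of them, with $s=s_k$ and $d=d_k$. By (5), the primitive $f$ equals $-e$ up to time $T$. Summing gives

$$
\gamma^2\|e\|_T^2\le\|\dot u\|_T^2+\sum_{k=1}^n(\sin\gamma s_k\,\tan\gamma d_k-\cos\gamma s_k)\,J_k,
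\qquad J_k:=\int_0^{s_k}\frac{g(r_{k-1}+t)^2}{\cos\gamma t}\,dt.
$$

Here $0\le J_k\le\|\dot u\|_T^2/\cos\gamma\bar\tau_s$. The pair $(s_k,J_k)$ is a function of $(r_{k-1},t_k)$, so it is independent of $d_k$. When taking expectations, we may therefore replace $\tan\gamma d_k$ by its mean $m$. By (4) and (10),

$$
m\sin\gamma s_k-\cos\gamma s_k\le m\sin\gamma\bar\tau_s-\cos\gamma\bar\tau_s\le0.
$$

Consequently,

$$
\gamma^2\,\mathbb E\|e\|_T^2\le\|\dot u\|_T^2. \tag{A.1}
$$

On the leader's link, (A.1) holds because $e\equiv0$.

*Step 3 (Conclusion).* The state $x$ starts at zero and never jumps, so $\int_0^T2x^\top P\dot x=x(T)^\top Px(T)\ge0$. Integrating (7) over $[0,T]$ and dropping this term and $\kappa\|u\|_T^2$ gives

$$
\nu\|z\|_T^2\le\nu(1+\epsilon)\|w\|_T^2+\gamma^2\|e\|_T^2-\|\dot u\|_T^2.
$$

Taking expectations and using (A.1) proves (6) with $\theta^2=1+\epsilon$. The pair was arbitrary, so $\epsilon=0$ gives string stability of the platoon. $\blacksquare$

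## Appendix B. Proof of Proposition 2

In this appendix, a dot on a function of $x$ denotes its derivative along (3) at a point $(x,e,w)$.

*Step 1 (Necessity).* For $c\in\mathbb R$, take $e=0$, $w=1$ and

$$
x=\bigl(c+h(1-\alpha c),\,1,\,1,\,0,\,c,\,1,\,1\bigr)^\top.
$$

Then $\dot\delta=0$ and $z=1$, and only the two velocity components of $\dot x$ can be nonzero. Inequality (7) becomes

$$
2x^\top P\dot x+\kappa-\epsilon\nu\le0.
$$

If $\alpha>0$, the choice $c=1/\alpha$ gives $\dot x=0$. If $\alpha=0$, then $\dot x=b:=(1,0,0,0,1,0,0)^\top$ for every $c$, and the left side is affine in $c$ with slope $2b^\top Pb$. This slope must vanish, so $Pb=0$ because $P\succeq0$. In both cases $\kappa\le\epsilon\nu$, which forces $\kappa=0$ or $\epsilon>0$.

*Step 2 (Sufficiency).* If $\kappa=0$ or $\epsilon>0$, we can choose $\nu\ge2/h^2$ with $\epsilon\nu\ge\kappa$. The quantities

$$
q:=(\delta,\dot\delta,\ddot\delta)^\top,\qquad \eta:=\tau_d\ddot\delta+(1+\alpha\tau_d)\dot\delta+\alpha\delta
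$$

are linear functions of $x$. By (1), $\tau_d\ddot v_j+(1+\alpha\tau_d)\dot v_j+\alpha v_j=u_j$. Together with (2), this gives

$$
\dot\eta=u-u_i-h\dot u_i=u-z=-k_p\delta-k_d\dot\delta-e.
$$

Hence $\dot q=Fq+Ge$ for constant matrices $F,G$, and the eigenvalues of $F$ are the roots of

$$
\tau_d\lambda^3+(1+\alpha\tau_d)\lambda^2+(\alpha+k_d)\lambda+k_p.
$$

The coefficients are positive and $(1+\alpha\tau_d)(\alpha+k_d)\ge k_d>\tau_dk_p$, so $F$ is Hurwitz by the Routh–Hurwitz criterion. Let $Q$ be the positive definite solution of $F^\top Q+QF=-2I$. Then $V_1:=q^\top Qq$ satisfies

$$
\dot V_1\le-|q|^2+|QG|^2e^2.
$$

Next, put $V_0:=(hu+\eta)^2/h$. Using $z=u-\dot\eta$ and $w=u+h\dot u$, we obtain

$$
\dot V_0+z^2-w^2=-h^2\dot u^2+2\dot u\eta+\tfrac2h\eta\dot\eta+\dot\eta^2\le-\tfrac{h^2}2\dot u^2+\beta\bigl(|q|^2+e^2\bigr)
$$

for some constant $\beta>0$. The inequality holds because $2\dot u\eta\le h^2\dot u^2/2+2\eta^2/h^2$ and $\eta,\dot\eta$ are linear in $(q,e)$. Finally, $V_2:=hu^2$ satisfies $\dot V_2=2u(w-u)\le w^2-u^2$.

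Define $P\succeq0$ by $x^\top Px:=\nu V_0+\nu\beta V_1+\kappa V_2$, and let $\gamma^2:=\nu\beta(1+|QG|^2)$. By the three estimates, the left side of (7) is at most

$$
\bigl(1-\nu h^2/2\bigr)\dot u^2+(\kappa-\epsilon\nu)w^2\le0.\qquad\blacksquare
$$
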